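# Exact Scaling Law of Learned Koopman Operators for Chaotic Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** A neural Koopman model learns features that contain the physical state and are meant to evolve linearly. Analyses that hold the features fixed suggest that the latent dimension $n$ should grow as a power of the sample size $m$. We determine the law when the features are learned, measuring the worst relative one-step error over the latent space. Near every ergodic smooth invertible system of positive entropy, conservative or dissipative, the minimax error over all encoders and training procedures has order $1/n+1/\log m$. Under explicit mixing and regularity assumptions it equals
$$(1+o(1))\,\frac{\pi}{2}\max\Big\{\frac{n_x}{n},\ \frac{D\lambda}{q\log m}\Big\}.$$
Here $n_x$ is the number of state coordinates, $q$ the smoothness, $D$ the dimension of the invariant measure, and $\lambda$ the largest modulus of a Lyapunov exponent. The useful latent dimension is therefore $n^\star\sim q\,n_x\log m/(D\lambda)$. An explicit encoder with permutation dynamics attains the law. Although the model is only asked to predict forward, its data requirement can be set by the rate of contraction.

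## I. Introduction

Koopman methods replace a nonlinear system by linear dynamics on a space of observables. Extended dynamic mode decomposition (EDMD) prescribes this space [2], and its convergence and finite-data error are well understood [4], [5]. Neural Koopman models learn the space from data [3]. This raises the question of how large a latent space a given dataset can support.

Abuduweili, Pang, Li, and Liu [1] formulated this question as a scaling law. They split the error into a sampling error, a projection error, and a representation-learning gap. Assuming a projection error of order $n^{-\beta}$ and balancing the first two terms, they obtained $n^\star\asymp(m/\log m)^{1/(1+2\beta)}$. Their analysis leaves open the value of $\beta$ for learned features, the size of the gap, and the existence of a matching lower bound.

Related work addresses parts of the problem. Haseli and Cortés [6] and Conradie et al. [7] measure how far a dictionary is from invariance. Sakata et al. [8] study latent-dimension scaling on chaotic systems experimentally and prove convergence of minimal residuals, without a rate. Hauser and Hölz [9] give lower bounds on the dimension needed for a prescribed prediction horizon, with no constraint on data. Colbrook, Mezić, and Stepanenko [10] prove qualitative impossibility theorems for Koopman learning. Farmer and Sidorowich [11] gave a heuristic error law for local forecasting that points to a horizon logarithmic in $m$. To our knowledge, no matching bounds in both $n$ and $m$ are known for learned observable spaces.

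This paper proves such bounds for chaotic dynamics. The contributions are:

- **A scaling law at positive entropy.** The minimax error has order $1/n+1/\log m$ (Theorem 1). Thus $\beta=1$ regardless of smoothness and dimension, and the representation-learning gap dominates once $n\gg\log m$. The lower bound allows trajectories, active sampling, and arbitrary reuse of data.
- **Exact constants.** Under further assumptions, both terms are determined up to a factor $1+o(1)$ (Theorem 2). This gives a dimension-selection rule with no free constant.
- **Optimal learners.** An explicit encoder attains the exact law. A second learner attains the optimal order with no mixing or spectral assumption.

The proofs use Berg's gradual exchange construction [12], Coudène's form of the Hopf argument [13], and a theorem of Kachkovskiy and Safarov on almost normal matrices [14].

## II. Preliminary: Learned Koopman Models

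### A. Systems, Models, and Error

Let $\mathcal S$ be a closed connected $d$-dimensional smooth submanifold of a Euclidean space. Fix an integer $q\ge2$ and a smooth map $x:\mathcal S\to\mathbb R^{n_x}$, $n_x\ge2$, the physical state. A **system** $(f,\mu)$ is a $C^q$ diffeomorphism of $\mathcal S$ with an invariant probability measure, which may be singular. Bounded attractors in $\mathbb R^d$ are included by placing a large ball in a sphere.

The Koopman operator $\mathcal K\psi=\psi\circ f$ is unitary on the complex space $L_2(\mu)$. For $R\ge1$, let $\mathcal F_R$ be the class of systems with
$$\|f\|_{C^q}\le R,\qquad \|f^{-1}\|_{C^q}\le R,\qquad \mathbb E_\mu[xx^\top]\succeq R^{-1}I.$$

A **model** of latent dimension $n$ is an encoder $\Phi=[x;\Psi]$, with at most $n$ bounded Borel components, together with a matrix $\mathbf A$. Both may be complex. Its **closure error** is the least $\epsilon\in[0,\infty]$ such that
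$$\|c^\top(\Phi\circ f-\mathbf A\Phi)\|\le\epsilon\,\|c^\top\Phi\|\qquad\text{for all }c. \tag{1}$$
Let $\mathcal V\subseteq\mathcal H_n$ be the spans of the components of $x$ and of $\Phi$. If $\epsilon<\infty$, then $\hat{\mathcal K}(c^\top\Phi)=c^\top\mathbf A\Phi$ defines an operator on $\mathcal H_n$, and $\epsilon=\|(\mathcal K-\hat{\mathcal K})|_{\mathcal H_n}\|$.

This is the error of [1] with the whole latent space as the observable class. For the best $\mathbf A$ it is the invariance proximity of [6]. Testing only the state would make $n$ irrelevant for learned encoders, since $\Psi=x\circ f$ predicts the next state exactly with $n=2n_x$. The closure error also controls rollouts, because telescoping gives
$$\|\mathcal K^t\psi-\hat{\mathcal K}^t\psi\|\le\big((1+\epsilon)^t-1\big)\|\psi\|\qquad(\psi\in\mathcal H_n,\ t\ge0). \tag{2}$$

A **learner** is a measurable, possibly randomized procedure that observes $m$ pairs $(s_i,f(s_i))$ and returns a model. Each $s_i$ is either a fresh draw from $\mu$ or a point chosen using the earlier data. For $\mathcal F\subseteq\mathcal F_R$, the minimax error is
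$$\mathcal E_{\mathcal F}(n,m)=\inf_{\text{learners}}\ \sup_{(f,\mu)\in\mathcal F}\ \mathbb E\min\{\epsilon,1\}.$$
The cap is natural because $\mathbf A=0$ has error one. Our upper bounds use only independent draws from $\mu$.

We say that $\mathcal F$ **contains the conjugates** of $(f,\mu)$ if it contains
$$(f_g,\mu_g)=(g\circ f\circ g^{-1},\ g_*\mu)$$
for all $g$ in some $C^q$ neighborhood of the identity. Our lower bounds need only this. They therefore hold even if the learner knows the system up to a small smooth change of coordinates.

Throughout, $C$ denotes constants independent of $n$ and $m$.

### B. Two Tools

The angle $\angle(u,v)=\arccos\big(\operatorname{Re}\langle u,v\rangle/(\|u\|\|v\|)\big)$ satisfies the triangle inequality. The first tool says that a nearly closed model predicts in both directions of time.

**Lemma 1 (Two-Sided Rollout).** *If $\epsilon<1$, then $\hat{\mathcal K}$ is invertible. For every nonzero $\psi\in\mathcal H_n$ and $t\in\mathbb Z$,*
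$$\angle(\mathcal K^t\psi,\hat{\mathcal K}^t\psi)\le|t|\arcsin\epsilon,\qquad (1-\epsilon)^{|t|}\le\frac{\|\hat{\mathcal K}^t\psi\|}{\|\psi\|}\le(1-\epsilon)^{-|t|}.$$

*Proof.* For $\phi\in\mathcal H_n$ we have $\|\hat{\mathcal K}\phi-\mathcal K\phi\|\le\epsilon\|\mathcal K\phi\|$. Hence $\hat{\mathcal K}$ is injective, and so invertible because $\mathcal H_n$ is finite-dimensional. The same inequality gives the claims for $t=1$. Taking $\phi=\hat{\mathcal K}^{-1}\psi$ gives them for $t=-1$. Induction finishes the proof, since $\mathcal K$ preserves angles. ∎

The second tool is entropy theory. The Pinsker algebra is the largest invariant $\sigma$-algebra of zero entropy, and a *K-system* is one for which it is trivial. We use three facts about ergodic systems.

- **(E1)** A function orthogonal to all Pinsker-measurable functions has absolutely continuous spectral measure (Rokhlin and Sinai; see [15]).
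- **(E2)** A function that is constant on unstable sets, outside a null set, is Pinsker-measurable. The same holds for stable sets [16, Part I, Theorem B]. Two points lie in the same unstable (stable) set if their backward (forward) orbits converge exponentially.
- **(E3)** If the entropy $h_\mu$ is positive, the lower pointwise dimension $\liminf_{r\to0}\log\mu(B(s,r))/\log r$ is at least $h_\mu/\log\operatorname{Lip}(f)>0$ almost everywhere. This follows from the Brin–Katok formula [17], because a Bowen ball of length $t$ and radius $r$ contains the ball of radius $r\operatorname{Lip}(f)^{-t}$.

If the entropy is positive and $x$ is injective on $\operatorname{supp}\mu$, then $x$ generates the full $\sigma$-algebra. Some coordinate of $x$ is then not Pinsker-measurable.

## III. Limits of Capacity and Data

### A. Capacity: How Nearly Closed Can $n$ Features Be?

Write $\xi_t=x\circ f^t-\mathbb E_\mu x$. The following assumption is needed only for exact constants.

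**Assumption 1 (Nondegenerate State Spectrum).** There are $\gamma>0$ and a summable sequence $(\gamma_t)_{t\in\mathbb Z}$ such that every system in $\mathcal F$ satisfies $\|\mathbb E_\mu[\xi_0\xi_t^\top]\|\le\gamma_t$ and
$$W(\omega):=\sum_t\mathbb E_\mu[\xi_0\xi_t^\top]\,e^{-it\omega}\succeq\gamma I\qquad\text{for all }\omega.$$

For a finite sequence $a=(a_t)$ in $\mathbb C^{n_x}$, put $Ja=\sum_ta_t^\top\xi_t$ and $\hat a(\omega)=\sum_ta_te^{it\omega}$. Then
$$\|Ja\|^2=\frac1{2\pi}\int_0^{2\pi}\hat a^*W\hat a\,d\omega\ \ge\ \gamma\|a\|_{\ell_2}^2. \tag{3}$$

**Proposition 1 (Capacity Bound).** *Let $(f,\mu)$ be ergodic, and let $\epsilon_n$ be the infimum of the closure error over all models of latent dimension $n$.*

*(i) If the entropy is positive and $x$ is injective on $\operatorname{supp}\mu$, then $\liminf n\epsilon_n>0$.*

*(ii) If the system satisfies Assumption 1, then $\liminf n\epsilon_n\ge\pi n_x/2$.*

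*Proof.* We count dimensions by a trace, as in [18] and [9], and use Lemma 1 to obtain the constant.

*Step 1 (trace bound).* Let $\mathcal Z$ be the closed span of all $\mathcal K^t\mathcal V$. Suppose that nonzero $e_1,\dots,e_p\in\mathcal Z$ satisfy
$$\sum_{i,t}|\langle\phi,\mathcal K^te_i\rangle|^2\le\|\phi\|^2\qquad\text{for all }\phi. \tag{4}$$
Take any sequence of models with $n\to\infty$ and $n\epsilon$ bounded. Put $\theta=\arcsin\epsilon+n^{-2}$, and let $P$ be the orthogonal projection onto $\mathcal H_n$.

By Lemma 1, $P\mathcal K^t\psi\to\mathcal K^t\psi$ for each $\psi\in\mathcal V$ and each $t$. By density, $\alpha:=\max_i\angle(e_i,Pe_i)\to0$. Lemma 1 also gives $\angle(\mathcal K^te_i,\hat{\mathcal K}^tPe_i)\le\alpha+|t|\theta$. Therefore
$$\|P\mathcal K^te_i\|\ge\|e_i\|\cos(\alpha+|t|\theta)\qquad\text{whenever }\alpha+|t|\theta\le\pi/2.$$
Summing (4) over an orthonormal basis of $\mathcal H_n$ yields
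$$n\ge\sum_{i,t}\|P\mathcal K^te_i\|^2\ge(1-o(1))\sum_i\|e_i\|^2\cdot\frac2\theta\int_0^{\pi/2}\cos^2u\,du.$$
Hence $\liminf n\epsilon_n\ge\frac\pi2\sum_i\|e_i\|^2$.

*Step 2 (choice of vectors).* In case (i), by (E1), the spectral measure of some coordinate $x_j$ has a nonzero absolutely continuous part, with density $\rho$. Choose a set $E$ of positive length that is null for the singular part and on which $\rho$ is bounded below. Then $e_1=(1_E\rho^{-1/2})(\mathcal K)x_j$ has spectral density $1_E$, so it satisfies (4).

In case (ii), the components of $\xi_0$ lie in $\mathcal Z$ by the mean ergodic theorem. Under the isometry (3), the columns of $W^{-1/2}$ correspond to vectors $e_1,\dots,e_{n_x}\in\mathcal Z$ for which the family $\{\mathcal K^te_i\}$ is orthonormal. ∎

### B. Data: How Much Closure Can $m$ Samples Buy?

For $\chi>0$ and a choice of sign, call $s$ and $s'$ equivalent if
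$$\limsup_{t\to\infty}\frac1t\log\operatorname{dist}(f^{\mp t}s,f^{\mp t}s')\le-\chi.$$
Let $\mathcal I_\chi^\pm\subseteq L_2(\mu)$ consist of the functions that are constant on equivalence classes outside a null set. This subspace is closed, because $L_2$ convergence gives almost everywhere convergence along a subsequence. Let $\Pi_\chi^\pm$ be the orthogonal projection onto it. The next lemma adapts the weak-limit argument of [13].

**Lemma 2 (Loss of Resolution).** *Fix $\psi\in L_2(\mu)$, $b>0$, and $0<\chi'<\chi$. As $t\to\infty$,*
$$|\langle u,\mathcal K^{\pm t}\psi\rangle|\le\|\Pi_\chi^\pm\psi\|\,\|u\|+o(1),$$
*uniformly over functions $u$ with $|u|\le b$ and $\operatorname{Lip}(u)\le e^{\chi't}$.*

*Proof.* Otherwise there are $t_j\to\infty$ and $u_j$ that violate the bound by a fixed amount. Along a subsequence, $v_j=u_j\circ f^{\mp t_j}$ converges weakly to some $v$ with $\|v\|\le\liminf\|u_j\|$. For equivalent points, the Lipschitz bound gives $v_j(s)-v_j(s')\to0$. By Mazur's lemma, convex combinations of the tails of $(v_j)$ converge to $v$ almost everywhere. Thus $v\in\mathcal I_\chi^\pm$, and $|\langle v,\psi\rangle|\le\|\Pi_\chi^\pm\psi\|\|v\|$, a contradiction. ∎

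**Proposition 2 (Data Bound).** *Let $\mathcal F$ contain the conjugates of $(f,\mu)$, and let $\mu$ have lower pointwise dimension at least $D>0$ almost everywhere. Let $\psi\in\mathcal V$ be real with $\|\psi\|=1$. For any $\chi>0$ and either sign, put $\varrho=\|\Pi^\pm_\chi\psi\|$. Then*
$$\liminf_{m\to\infty}\ \log m\cdot\inf_n\mathcal E_{\mathcal F}(n,m)\ \ge\ \frac{D\chi}{q}\arccos\varrho.$$

*Proof.* We may assume $\varrho<1$. Fix $0<\kappa<(D\chi/q)\arccos\varrho$. Choose $0<D'<D$, $0<\chi'<\chi$, and $\tau>q/(D'\chi')$ with $\kappa\tau<\arccos\varrho$. Set
$$h=m^{-1/D'},\qquad \delta=h^q(\log m)^{-q-1},\qquad t=\lceil\tau\log m\rceil,$$
so that $1/\delta=o(e^{\chi't})$. We construct a random conjugate for which the event $\mathcal A=\{\epsilon\le\kappa/\log m\}$ has probability $o(1)$. All estimates are uniform in $n$ and in the learner.

*Step 1 (random coordinates).* Cover a set of full measure by finitely many disjoint open sets, each relatively compact in a chart. In each, take the cubes of a grid of side $h$ that lie inside it, and call them cells. The core of a cell is the concentric cube of side $(1-1/\log m)h$. Averaging over translations of the grids, we can choose them so that the cores have total mass $1-o(1)$.

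For each cell $Q$, choose a smooth $\zeta_Q:\mathcal S\to[0,1]$ that is supported in the interior of $Q$, equals one on the core, and satisfies $\|\zeta_Q\|_{C^q}\le C(\log m/h)^q$. Let the vectors $v_Q$ be independent and uniform on $[-1,1]^d$. Define
$$g(s)=s+\delta\,\zeta_Q(s)\,v_Q\quad(s\in Q),$$
and $g(s)=s$ outside the cells. Then $g$ is within $C/\log m$ of the identity in $C^q$. For large $m$ it is a diffeomorphism that preserves every cell, and $(f_g,\mu_g)\in\mathcal F$.

*Step 2 (what the data reveal).* Every observed pair has the form $(g(y),g(f(y)))$. For a fresh draw, $y\sim\mu$ independently of $g$. For a chosen state $s$, the point $y=g^{-1}(s)$ is determined by the vector $v_Q$ of the cell containing $s$.

Reveal to the learner the point $y$ and the vectors of the cells containing $y$ and $f(y)$. Condition on all this information and on the learner's random seed. The model is then fixed. At most $2m$ vectors have been revealed, and the others remain independent and uniform.

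Fix $D''\in(D',D)$. By the dimension hypothesis, the cells of mass greater than $h^{D''}$ have total mass $o(1)$. Hence the revealed cells have mass at most $o(1)+2mh^{D''}=o(1)$. Likewise $\max_Q\mu(Q)=o(1)$.

*Step 3 (a closed model gives a forecast).* Write $\psi=c^\top\Phi$, with $c$ supported on the state coordinates, and put $\hat\psi=c^\top\mathbf A^{\pm t}\Phi$. If $\mathbf A$ is singular, use its Drazin inverse. This is a polynomial in $\mathbf A$, and it induces $\hat{\mathcal K}^{-1}$ whenever $\hat{\mathcal K}$ is invertible. Thus $\hat\psi$ depends only on the model.

Let $N=\|\hat\psi\|_{L_2(\mu_g)}$. Since $f_g^{\pm t}\circ g=g\circ f^{\pm t}$ and $|\psi\circ g-\psi|\le C\delta$, Lemma 1 shows that on $\mathcal A$
$$C^{-1}\le N\le C,\qquad \operatorname{Re}\int(\hat\psi\circ g)(\psi\circ f^{\pm t})\,d\mu\ge N\cos(\kappa\tau)-o(1).$$
For a large constant $b$, let $\phi=\hat\psi\,1_{\{|\hat\psi|\le b\}}$, and put
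$$X=\operatorname{Re}\int(\phi\circ g)(\psi\circ f^{\pm t})\,d\mu,\qquad Y=\int|\phi\circ g|^2d\mu\le N^2.$$
Because $|\hat\psi-\phi|\le|\hat\psi|^2/b$ and $\psi$ is bounded,
$$X\ge N\cos(\kappa\tau)-C/b-o(1)\qquad\text{on }\mathcal A, \tag{5}$$
with $C$ independent of $b$.

*Step 4 (no forecast is that accurate).* Define $u(s)=\zeta_Q(s)\,\mathbb E_v\,\phi(s+\delta v)$ on each cell, where $v$ is uniform on $[-1,1]^d$, and $u=0$ elsewhere. Then $|u|\le b$, and $\operatorname{Lip}(u)\le Cb/\delta\le e^{\chi't}$ for large $m$.

On the unrevealed cores, which have mass $1-o(1)$, the function $u$ is the conditional mean of $\phi\circ g$. With Jensen's inequality this gives the conditional expectations
$$\mathbb EX=\operatorname{Re}\langle u,\mathcal K^{\pm t}\psi\rangle+o(1),\qquad \mathbb EY\ge\|u\|^2-o(1).$$
Up to constants, $X$ and $Y$ are sums of independent contributions of the cells, each of size $O(\mu(Q))$. Their conditional variances are therefore $O(\max_Q\mu(Q))=o(1)$. By Chebyshev's inequality and Lemma 2, with probability $1-o(1)$,
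$$X\le\varrho\sqrt Y+o(1)\le\varrho N+o(1).$$
We have $\cos(\kappa\tau)>\varrho$, and $N\ge C^{-1}$ on $\mathcal A$. For large $b$, the last display is thus incompatible with (5). Hence $\mathbb P(\mathcal A)=o(1)$, and the capped error, averaged over the random conjugate, is at least $(1-o(1))\kappa/\log m$. ∎

*Remark 1 (Controlled systems).* Suppose $f$ is the unforced dynamics of a controlled plant. Conjugating the whole plant by $g$ leaves Step 2 unchanged, whatever inputs are applied. The bound therefore holds for the zero-input closure error of any linear-input or bilinear Koopman model.

## IV. Optimal Koopman Learners

### A. Orbits from Data

A $\delta$-pseudo-orbit of $f$ is a sequence with $\operatorname{dist}(y_{t+1},f(y_t))\le\delta$. Iterating a fitted map can leave the attractor, where there are no data. We avoid this by using only transitions that the data certify.

**Lemma 3 (Certified Orbits).** *Let $(f,\mu)\in\mathcal F_R$. Given $h>0$, an integer $T\ge1$, and $m$ independent pairs, one can construct Borel maps $\hat f_t$, $|t|\le T$, with $\hat f_0=\mathrm{id}$ and the following property. Suppose that $N$ balls of radius $h$ cover all but mass $\nu$ of $\mu$, and draw $s\sim\mu$ independently of the data. Then, with probability at least $1-CT(\nu+N/m)$, the sequences $(\hat f_{\pm t}(s))_{0\le t\le T}$ are $Ch^q$-pseudo-orbits of $f^{\pm1}$.*

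*Proof.* Let $\mathbf p(y)\in\mathbb R^p$ list the monomials of degree less than $q$ in the ambient coordinates. A *certificate* for $y$ is a vector $\alpha$, supported on the samples within distance $2h$ of $y$, such that
$$\mathbf p(y)=\sum_i\alpha_i\mathbf p(s_i),\qquad\sum_i|\alpha_i|\le p.$$
Taylor's formula, applied to a $C^q$ extension of $f$, gives $|f(y)-\sum_i\alpha_if(s_i)|\le C_1h^q$.

Write $y\to y'$ if some certificate for $y$ satisfies $|y'-\sum_i\alpha_if(s_i)|\le C_1h^q$. This is a compact relation on $\mathcal S$, known to the learner, and its chains are $Ch^q$-pseudo-orbits. Let $(\hat f_t(s))_{0\le t\le T}$ be the lexicographically least chain starting at $s$, or the constant sequence if there is none. If $s,f(s),\dots,f^{T-1}(s)$ all have certificates, a chain exists, namely the true orbit.

Now consider $m+1$ independent points, and assign each covered point to the first ball that contains it. In each ball, choose points whose vectors $\mathbf p$ form a basis of maximal volume for the span of the vectors in that ball. By Cramer's rule, every other vector in the ball is a combination of these with coefficients in $[-1,1]$. So at most $pN$ covered points lack a certificate from the remaining points.

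By exchangeability, a fresh point lacks a certificate with probability at most $\nu+pN/(m+1)$. Each $f^t(s)$ has law $\mu$, so a union bound proves the forward claim. The backward claim follows by using the reversed pairs $(f(s_i),s_i)$. ∎

### B. An Explicit Encoder

**Assumption 2 (Dimension and Growth).** There are $D,\lambda>0$ such that the following hold for each $\eta>0$, as $t\to\infty$, uniformly over $\mathcal F$:

(a) all but mass $o(t^{-4})$ of $\mu$ is covered by $e^{(D+\eta)t}$ balls of radius $e^{-t}$;

(b) $\mu\{\|\mathrm df^{\pm t}\|>e^{(\lambda+\eta)t}\}=o(t^{-4})$ for both signs.

Fix $\eta\in(0,1)$. Choose a smooth $\vartheta:[0,1]\to[0,1]$ that vanishes near $0$ and satisfies $\vartheta(u)+\vartheta(1-u)=1$ and $0\le\vartheta'\le1+\eta$. Let $w(u)=\cos\big(\frac\pi2\vartheta(|u|)\big)$ for $|u|\le1$, and $w(u)=0$ otherwise. Then $w$ is smooth, and
$$\sum_{j\in\mathbb Z}w(u+j)^2=1,\qquad\sum_{j\in\mathbb Z}w'(u+j)^2\le(1+\eta)^2\frac{\pi^2}4. \tag{6}$$
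Let $\hat\xi_t=x\circ\hat f_t-\frac1m\sum_ix(s_i)$. The encoder consists of the constant $1$ and the $k$ blocks
$$z_j=w(j/k)\,\hat\xi_j+w(j/k-1)\,\hat\xi_{j-k},\qquad j=0,\dots,k-1. \tag{7}$$
The latent dynamics fix the constant and send $z_j$ to $z_{j+1\bmod k}$. Since $z_0$ is $x$ minus a constant, a change of basis puts the encoder in the form $[x;\Psi]$.

Each block blends a predicted future state with a predicted past state, so that the delay line closes into a loop. For an exact orthonormal orbit, this is Berg's gradual exchange [12].

**Proposition 3 (Sharp Upper Bound).** *Under Assumptions 1 and 2, as $\min\{n,m\}\to\infty$,*
$$\mathcal E_{\mathcal F}(n,m)\le(1+o(1))\,\frac\pi2\max\Big\{\frac{n_x}n,\frac{D\lambda}{q\log m}\Big\}.$$

*Proof.* Put $h=m^{-1/(D+2\eta)}$, and let $\delta=Ch^q$ be the pseudo-orbit accuracy in Lemma 3. Apply that lemma and (7) with
$$T=k=\min\Big\{\Big\lfloor\frac{n-1}{n_x}\Big\rfloor,\ \Big\lfloor\frac{\log(1/\delta)}{\lambda+2\eta}\Big\rfloor\Big\}.$$

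*Step 1 (exact orbits).* For a $k$-periodic sequence $c=(c_t)$ in $\mathbb C^{n_x}$ and a function $v$, write
$$|c|^2=\sum_{t=0}^{k-1}|c_t|^2,\qquad(\sigma c)_t=c_{t-1},\qquad(v\cdot c)_t=v(t/k)c_t.$$
With $\xi_t$ in place of $\hat\xi_t$, the observable $\sum_jc_j^\top z_j$ is $\phi_c=J(w\cdot c)$, and the model sends it to $\phi_{\sigma c}$. By (3) and (6), $\|\phi_c\|\ge\sqrt\gamma\,|c|$. Moreover,
$$\phi_{\sigma c}-\mathcal K\phi_c=\mathcal K\sum_t\Big[w\Big(\frac{t+1}k\Big)-w\Big(\frac tk\Big)\Big]c_t^\top\xi_t.$$
Since $J$ is bounded, the norm of this residual is at most $k^{-1}\|J(w'\cdot c)\|+C|c|/k^2$.

By Assumption 1, the functions $W^{1/2}$ are equicontinuous and uniformly positive. A Fejér mean $G$ of $W^{1/2}$, of degree independent of the system, therefore satisfies
$$(1+\eta)^{-2}W\preceq G^*G\preceq(1+\eta)^2W.$$
Let $G$ act on sequences by convolution. By (3), $\|Ja\|$ and $\|Ga\|_{\ell_2}$ agree within a factor $1+\eta$. As $G$ has bounded degree,
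$$\|G(v\cdot c)-v\cdot(Gc)\|_{\ell_2}\le C|c|/k\qquad\text{for }v=w\text{ and }v=w'.$$
The sequence $Gc$ is periodic, so (6) gives $\|w'\cdot(Gc)\|_{\ell_2}\le(1+\eta)\frac\pi2\|w\cdot(Gc)\|_{\ell_2}$. Combining these estimates,
$$\|\mathcal K\phi_c-\phi_{\sigma c}\|\le\Big((1+\eta)^3\frac\pi{2k}+\frac C{k^2}\Big)\|\phi_c\|. \tag{8}$$

*Step 2 (tracking).* We show that, for $s$ outside a set of mass $o(k^{-4})$, every $\delta$-pseudo-orbit $(y_t)$ from $s$ stays within $e^{-\eta k/2}$ of the true orbit for $k$ steps.

There is $C_2$, uniform over $\mathcal F_R$, such that for every $b\ge1$ the maps $f,\dots,f^b$ and the function $\|\mathrm df^b\|$ are $e^{C_2b}$-Lipschitz, and a $\delta$-pseudo-orbit drifts by at most $e^{C_2b}\delta$ within $b$ steps. Take $b=\lceil\eta k/(5C_2)\rceil$. The number of blocks of length $b$ is bounded. By Assumption 2(b) and invariance, outside a set of mass $o(k^{-4})$,
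$$\|\mathrm df^b(f^{jb}s)\|\le e^{(\lambda+\eta/2)b}\qquad\text{for all }0\le j\le k/b.$$
Let $r_j=\operatorname{dist}(y_{jb},f^{jb}s)$. As long as $r_j\le e^{-C_2b}$,
$$r_{j+1}\le\big(e^{(\lambda+\eta/2)b}+1\big)r_j+e^{C_2b}\delta.$$
Since $r_0=0$ and $\delta\le e^{-(\lambda+2\eta)k}$, induction gives, for large $k$ and $jb\le k$,
$$r_j\le e^{(\lambda+\eta)jb+C_2b}\delta\le e^{C_2b-\eta k}\le e^{-C_2b}.$$
At intermediate times the distance is at most $e^{C_2b}(r_j+\delta)\le e^{-\eta k/2}$. The same argument applies to $f^{-1}$.

*Step 3 (learned orbits).* Let $\Delta^2=\sum_{|t|\le k}\|\hat\xi_t-\xi_t\|^2$. Lemma 3, Assumption 2(a), and Step 2 give
$$\mathbb E\Delta^2\le Ck\Big(\frac1m+k\cdot o\big((\log m)^{-4}\big)+k\,m^{-\eta/(D+2\eta)}+o(k^{-4})+e^{-\eta k}\Big).$$
This is $o(k^{-2})$, because $k=O(\log m)$.

Replacing $\xi_t$ by $\hat\xi_t$ changes $\phi_c$ by at most $\Delta|c|$, and its residual by at most $2\Delta|c|$. Constants have zero residual and are orthogonal to every $\phi_c$. Hence (8) implies
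$$\min\{\epsilon,1\}\le(1+\eta)^3\frac\pi{2k}+\frac C{k^2}+C\Delta$$
when $\Delta\le\sqrt\gamma/2$. For larger $\Delta$ the inequality is trivial once $C\ge2/\sqrt\gamma$. Take expectations, substitute $k$, and let $\eta\to0$. ∎

### C. A Learner Without Spectral Assumptions

Without Assumption 1, the delay coordinates may be almost linearly dependent, and the proof above breaks down. The following lemma, proved in the Appendix, replaces Step 1.

**Lemma 4 (Universal Closure).** *There is an absolute constant $C$ with the following property. Let $U$ be unitary, $\mathcal V$ a finite-dimensional subspace, and $k\ge1$ an integer. Then there are a subspace $\mathcal H'\supseteq\mathcal V$ with $\dim\mathcal H'\le k\dim\mathcal V$ and a unitary $V$ on $\mathcal H'$ with $\|(U-V)|_{\mathcal H'}\|\le C/k$. Moreover, each $\phi\in\mathcal H'$ has an expansion, linear in $\phi$, of the form*
$$\phi=\sum_{t\in\mathbb Z}e^{-|t|}U^tv_t,\qquad v_t\in\mathcal V,\qquad\Big(\sum_t\|v_t\|^2\Big)^{1/2}\le Ce^k\|\phi\|.$$

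**Proposition 4 (General Upper Bound).** *For $n\ge n_x$ and $m\ge2$,*
$$\mathcal E_{\mathcal F_R}(n,m)\le C\Big(\frac1n+\frac1{\log m}\Big).$$

*Proof.* Let $k=\min\{\lfloor n/n_x\rfloor,\lfloor c_0\log m\rfloor\}$ for a small constant $c_0$. Since the error is capped at one, we may assume that $k$ is large.

*Step 1 (delay features).* Apply Lemma 3 to the first half of the data with $T=3k$ and $h=m^{-1/(2d)}$. Here $\nu=0$ and $N\le C\sqrt m$. Stack the delay coordinates as
$$\Xi=(x\circ f^t)_{|t|\le3k},\qquad\hat\Xi=(x\circ\hat f_t)_{|t|\le3k}.$$
The Lipschitz bounds on $f^{\pm1}$ give $\mathbb E\|\hat\Xi-\Xi\|^2\le e^{Ck}(m^{-q/d}+m^{-1/2})$. For small $c_0$, we therefore have $\|\hat\Xi-\Xi\|\le e^{-3k}$ except with probability polynomially small in $m$.

*Step 2 (a good model exists).* Apply Lemma 4 to $\mathcal K$. Let $\Psi$ be an orthonormal basis of $\mathcal H'\ominus\mathcal V$, and let $\mathbf A$ represent $V$ in the basis $[x;\Psi]$. This basis has Gram matrix between $R^{-1}I$ and $CI$.

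Truncating the expansions at $|t|=3k$ gives a matrix $\mathbf M$ with $\|c^\top(\Psi-\mathbf M\hat\Xi)\|\le Ce^{-2k}|c|$ for all $c$, where
$$\|\mathbf M\|\le Ce^k,\qquad\|\mathbf A\|\le C. \tag{9}$$
The encoder $\Phi=[x;\mathbf M\hat\Xi]$ thus has Gram matrix at least $(2R)^{-1}I$. Its residual $\Phi\circ f-\mathbf A\Phi$ has a second-moment matrix of norm at most $C/k^2$.

*Step 3 (selection).* Use the second half of the data to estimate the second-moment matrix of $(\hat\Xi,\hat\Xi\circ f)$. The expected error is at most $Ck/\sqrt m$. With probability $1-O(m^{-1/4})$, the Gram and residual matrices of all pairs $(\mathbf M,\mathbf A)$ satisfying (9) are then estimated within $Ce^{2k}km^{-1/4}\le k^{-2}$.

The learner considers the pairs that satisfy (9), have latent dimension at most $kn_x$, and have empirical Gram matrix at least $(3R)^{-1}I$. It returns one that minimizes the norm of the empirical residual matrix, or an arbitrary model if there is none. On the events above, the pair from Step 2 is admissible. The returned model then has Gram matrix at least $(4R)^{-1}I$ and residual matrix of norm at most $C/k^2$, so $\epsilon\le C/k$. The exceptional events have probability $O(1/\log m)$. ∎

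## V. Data–Capacity Scaling Law

### A. Main Results

**Theorem 1 (Scaling Law at Positive Entropy).** *Let $\mathcal F\subseteq\mathcal F_R$ contain the conjugates of an ergodic system $(f,\mu)$ of positive entropy, with $x$ injective on $\operatorname{supp}\mu$. Then, for all sufficiently large $n$ and $m$,*
$$\mathcal E_{\mathcal F}(n,m)\asymp\frac1n+\frac1{\log m}.$$

*Proof.* Proposition 4 gives the upper bound, and Proposition 1(i) gives the lower bound of order $1/n$.

Take a coordinate $x_j$ that is not Pinsker-measurable. If $x_j\in\mathcal I^+_{1/i}$ for every integer $i\ge1$, then $x_j$ is constant on unstable sets outside a null set, contrary to (E2). Hence $\|\Pi^+_\chi x_j\|<\|x_j\|$ for some $\chi>0$. By (E3), Proposition 2 applies and gives the lower bound of order $1/\log m$. ∎

For the exact constant, some system in the class must attain the values $D$ and $\lambda$ of Assumption 2.

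**Assumption 3 (Extremal System).** The class $\mathcal F$ contains the conjugates of an ergodic system with lower pointwise dimension at least $D$ almost everywhere, for which $\mathcal I^+_\lambda$ or $\mathcal I^-_\lambda$ contains only constants.

The last condition holds for a K-system if all its positive Lyapunov exponents equal $\lambda$, or if all its negative exponents equal $-\lambda$. Indeed, by the stable manifold theorem (see [16]), the equivalence classes then coincide almost everywhere with the unstable or stable sets, and (E2) applies. With $\lambda$ the largest modulus of an exponent, this covers every K-system on a surface. It also covers every volume-preserving K-system in dimension three, where the exponents sum to zero.

**Theorem 2 (Exact Scaling Law).** *Let $\mathcal F\subseteq\mathcal F_R$ satisfy Assumptions 1–3. Then, as $\min\{n,m\}\to\infty$,*
$$\boxed{\ \mathcal E_{\mathcal F}(n,m)=(1+o(1))\,\frac\pi2\max\Big\{\frac{n_x}{n},\ \frac{D\lambda}{q\log m}\Big\}.\ }$$

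*Proof.* Proposition 3 gives the upper bound, and Proposition 1(ii) gives the first term of the lower bound. Since $n_x\ge2$, there is a real unit vector $\psi\in\mathcal V$ with mean zero under the extremal system. By Assumption 3, $\Pi_\lambda^\pm\psi=0$ for one sign. Proposition 2 with $\varrho=0$ gives the second term. ∎

**Corollary 1 (Optimal Allocation).** *Under the conditions of Theorem 2:*

*(i) A schedule $n=n(m)$ attains $(1+o(1))\inf_{n'}\mathcal E_{\mathcal F}(n',m)$ if and only if $\liminf n/n^\star\ge1$, where*
$$n^\star=\frac{q\,n_x}{D\lambda}\log m.$$

*(ii) As $\varepsilon\to0$, the least resources that give minimax error $\varepsilon$ are*
$$n=(1+o(1))\frac{\pi n_x}{2\varepsilon},\qquad m=\exp\Big((1+o(1))\frac{\pi D\lambda}{2q\,\varepsilon}\Big).$$

*Proof.* The minimax error is nonincreasing in $n$ and in $m$. Part (i) follows by comparing the two terms of Theorem 2, and part (ii) by setting each equal to $\varepsilon$. ∎

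### B. Examples

The assumptions can be checked on a single system. Suppose that its correlations of $C^1$ observables are bounded by a summable sequence times their $C^1$ norms, and that $W(\omega)\succ0$ for all $\omega$. Then Assumption 1 holds uniformly over its conjugates by maps $g$ near the identity, because the autocovariances of $x$ under $(f_g,\mu_g)$ are those of $x\circ g$ under $(f,\mu)$. Assumption 2 passes to these conjugates directly. In both examples, $\mathcal F$ is such a class of conjugates.

**Example 1 (Conservative chaos).** A volume-preserving $C^q$ Anosov diffeomorphism is an exponentially mixing K-system [19]. Assumption 2(a) holds with $D=d$. Assumption 2(b) follows from submultiplicativity and exponential large deviations [20], applied to $\log\|\mathrm df^{\pm b}\|$ for a fixed large $b$. In dimensions two and three, Theorem 2 therefore applies whenever $W\succ0$.

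For the cat map $(s_1,s_2)\mapsto(2s_1+s_2,\ s_1+s_2)$, let $x$ consist of $\cos2\pi s_i$ and $\sin2\pi s_i$, $i=1,2$. Then $W=I/2$, and
$$\mathcal E_{\mathcal F}(n,m)\sim\max\Big\{\frac{2\pi}n,\ \frac{\pi}{q\log m}\log\frac{3+\sqrt5}2\Big\}.$$

**Example 2 (A strange attractor).** For $0<a<1/2$, consider the solenoid map of the solid torus,
$$(\theta,z)\mapsto\big(2\theta,\ ae^{i\ell\theta}z+\tfrac12e^{i\theta}\big),$$
with the integer twist $\ell$ chosen so that the map extends to the three-sphere. Its physical measure is an exponentially mixing K-system, Ahlfors regular of dimension $D=1+\log2/\log(1/a)$. The exponents are $\log2,\log a,\log a$, and $\|\mathrm df^{\pm t}\|\le Ca^{-t}$ on the attractor. Thus $\lambda=\log(1/a)$. For $x=(\cos\theta,\sin\theta)$ we have $W=I/2$, and
$$\mathcal E_{\mathcal F}(n,m)\sim\max\Big\{\frac\pi n,\ \frac{\pi\log(2/a)}{2q\log m}\Big\}.$$
The forward evolution of $x$ does not depend on $a$, yet the data term grows without bound as $a\to0$. The reason is Lemma 1: a nearly closed model must also reconstruct the past, which strong contraction stores at very fine scales.

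### C. What the Law Says About the Representation-Learning Gap

Consider the three-term decomposition of [1], applied to the closure error in the setting of Theorem 1. The best projection error has order $1/n$. For features with leverage constant $O(n)$, the sampling error is $O(\sqrt{n\log n/m})$. Balancing only these two terms would suggest a latent dimension near $m^{1/3}$ and an error near $m^{-1/3}$.

Both terms are $o(1/\log m)$ when $\log m\ll n\le m^{1-\eta}$ for a fixed $\eta>0$. In that range, Theorem 1 forces the representation-learning gap to be of order at least $1/\log m$ in the worst case. Better optimization or a wider encoder cannot remove it, because the data do not determine the features that would be needed.

## VI. Conclusion

For chaotic dynamics, the closure error of learned Koopman models scales as $1/n+1/\log m$. Under Assumptions 1–3 the constants are exact, and the real-valued encoder (7) attains them. Along the optimal allocation, halving the error requires doubling the latent dimension and, to leading order in the exponent, squaring the number of samples.

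The results are asymptotic and concern the error on the whole latent space, so they do not exclude power laws for state prediction over a fixed horizon. The upper bounds use noise-free autonomous data, and the learner of Proposition 4 may return complex features. Exact laws for controlled systems, and whether gradient training attains the law, remain open.

## Appendix: Proof of Lemma 4

All constants in this appendix are absolute. We use three facts.

- **(O1)** Every square matrix $Z$ is within $C_0\|[Z,Z^*]\|^{1/2}$ of a normal matrix, with $C_0$ independent of the size [14, Theorem 1.1 and Remark 1.3].
- **(O2)** For self-adjoint $B,B'$ and $a<a'$, we have $\|1_{[a',\infty)}(B')\,1_{(-\infty,a]}(B)\|\le\|B-B'\|/(a'-a)$ [21].
- **(O3)** For self-adjoint $B$ and $\varphi\in C_c^\infty(\mathbb R)$, we have $\|[U,\varphi(B)]\|\le C_\varphi\|[U,B]\|$. This follows from Fourier inversion and $\|[U,e^{iuB}]\|\le|u|\,\|[U,B]\|$.

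The link between almost commuting matrices and almost invariant subspaces goes back to Davidson [22]. Here we also need exact containment of $\mathcal V$ and control of the expansions.

*Step 1 (a soft cutoff).* Define $L(v)=\sum_te^{-|t|}U^tv_t$ on $\ell_2(\mathbb Z;\mathcal V)$, and let $P_{\mathcal V}$ be the projection onto $\mathcal V$. The operator
$$\Sigma=LL^*=\sum_te^{-2|t|}U^tP_{\mathcal V}U^{-t}$$
is compact and satisfies $P_{\mathcal V}\preceq\Sigma\preceq2I$ and $e^{-2}\Sigma\preceq U\Sigma U^*\preceq e^2\Sigma$.

Put $\Lambda=k^{-1}\log(\Sigma+e^{-3k}I)$, whose spectrum lies in $[-3,1]$. Operator monotonicity of the logarithm gives $\|[U,\Lambda]\|\le2/k$. Let $B_1=\varphi(\Lambda)$, where $0\le\varphi\le1$ is a fixed smooth function that equals $0$ on $[-3,-2]$ and $1$ on $[-1,1]$. By (O3), $\|[U,B_1]\|\le C/k$.

The range of $B_1$ lies in the spectral subspace $\{\Sigma\ge e^{-2k}/2\}$. Hence $B_1$ has finite rank and equals $LX_1$ with $\|X_1\|\le\sqrt2e^k$. The range of $I-B_1$ lies in $\{\Sigma\le e^{-k}\}$, so $\|P_{\mathcal V}(I-B_1)\|\le e^{-k/2}$. Set
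$$B=P_{\mathcal V}+(I-P_{\mathcal V})B_1(I-P_{\mathcal V}).$$
Then $\|B-B_1\|\le2e^{-k/2}$, and $B-B_1(I-P_{\mathcal V})$ has range in $\mathcal V$. Thus $B$ has finite rank, and
$$0\preceq B\preceq I,\qquad B|_{\mathcal V}=I,\qquad\|[U,B]\|\le\tau:=C/k,\qquad B=LX,\quad\|X\|\le Ce^k.$$

In Steps 2 and 3 we construct an orthogonal projection $P$ with
$$\mathcal V\subseteq\operatorname{ran}P\subseteq\operatorname{ran}1_{(1/8,1]}(B),\qquad\|[U,P]\|\le C\tau. \tag{10}$$

*Step 2 (a nearly commuting projection).* Let $\eta$ be a small absolute constant, and put $a=4C_0^2\tau/\eta^2$. If $a>\eta$, then $\tau$ is bounded below and $P=1_{[1/2,1]}(B)$ satisfies (10). Assume therefore that $a\le\eta$.

We first reduce to matrices. Let $E=\operatorname{ran}B$. Choose a unitary $U'$ on $E+UE+U^*E$ that agrees with $U$ on $E+U^*E$. Then $U'^*=U^*$ on $E$. So $U$ and $U'$ have the same commutator with every self-adjoint operator whose range lies in $E$. This applies to $B$ and to the desired $P$, and we may replace $U$ by $U'$ in proving (10).

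The matrix $Z=U(I+aB)$ satisfies $\|[Z,Z^*]\|=\|[U,(I+aB)^2]\|\le4a\tau$. By (O1), there is a normal $N$ with $\|N-Z\|\le\eta a$. The matrix $B'=(N^*N-I)/(2a)$ commutes with $N$, and
$$\|B'-B\|\le\tfrac52\eta+\tfrac a2\le3\eta.$$
Let $P_0=1_{[1/2,\infty)}(B')$. Since $\|U-N\|\le2a$, we have $\|[U,P_0]\|\le4a\le C\tau$.

*Step 3 (exact containment).* Fix smooth $\varphi_0,\varphi_1:[0,1]\to[0,1]$ such that $\varphi_0=1$ on $[0,\frac18]$, $\varphi_0=0$ on $[\frac14,1]$, $\varphi_1=0$ on $[0,\frac34]$, and $\varphi_1(1)=1$. Put
$$F_i=\varphi_i(B),\qquad H=I-F_0-F_1,\qquad Y=HP_0H+2F_1-F_1^2.$$
Then $Y$ is the identity on $\mathcal V$ and vanishes on $\operatorname{ran}1_{[0,1/8]}(B)$. By (O3), $\|[U,Y]\|\le C\tau$.

By (O2), both $\|P_0F_0\|$ and $\|(I-P_0)F_1\|$ are at most $12\eta$. Hence $P_0H=P_0-F_1+O(\eta)$, and
$$HP_0H=(P_0-F_1)^2+O(\eta)=P_0-2F_1+F_1^2+O(\eta).$$
Fix $\eta$ so that $\|Y-P_0\|\le\frac14$. The spectrum of $Y$ then lies in $[-\frac14,\frac14]\cup[\frac34,\frac54]$. The projection $P=1_{[3/4,5/4]}(Y)$ is therefore a fixed smooth function of $Y$, and (O3) gives (10).

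*Step 4 (dimension reduction).* By (10), the singular values of $PUP$ on $\operatorname{ran}P$ lie in $[1-C\tau,1]$. A unitary polar factor of $PUP$ is thus within $C\tau$ of $U$ on that space. Round its eigenvalues to the nearest $k$-th roots of unity. This gives a unitary $V$ on $\operatorname{ran}P$ with
$$V^k=I,\qquad\|(U-V)|_{\operatorname{ran}P}\|\le C\tau+\pi/k\le C/k.$$
The space $\mathcal H'=\mathcal V+V\mathcal V+\dots+V^{k-1}\mathcal V$ is $V$-invariant and has dimension at most $k\dim\mathcal V$.

Finally, by (10), each $\phi\in\mathcal H'$ equals $Bu$ for some $u$ that depends linearly on $\phi$ and satisfies $\|u\|\le8\|\phi\|$. Then $\phi=L(Xu)$ is the required expansion. ∎
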